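# A Phase Transition for Pareto Optimality over Nonconvex Sets with Gaussian Objective Gradients

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fix a feasible point of a $C^1$ constraint system, and let the gradients of $r$ objective functions at that point be independent standard Gaussian vectors. The probability that the point is locally Pareto optimal is then the Gaussian measure of the multiobjective normal cone of Haeser and Ramos. We prove that, for every tangent cone, convex or not, this probability passes from near $0$ to near $1$ as $r$ crosses a window of length $O(\sqrt\kappa)$ around a number $\kappa$. The constants do not depend on the dimension. We also prove that $(1/(2\ln 2)-o(1))w^2\le\kappa\le(2+o(1))w^2$ as the Gaussian width $w$ of the cone grows, and that both constants are optimal. For these random objectives, we find the range of $r$ in which the point is typically Pareto optimal without Karush–Kuhn–Tucker multipliers, and the weakest condition under which this gap is asymptotically negligible. The concentration theorem also applies to random subspaces avoiding a nonconvex set, and to Gaussian perceptrons with an arbitrary compact set of unit weights.

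**Keywords** Multiobjective optimization · Constraint qualifications · Multiobjective normal cone · Phase transition · Gaussian width

**Mathematics Subject Classification** 90C29 · 60D05 · 60G15

## 1 Introduction

In a multiobjective optimization problem (MOP), each additional objective makes it harder to improve all objectives at once. A given feasible point therefore tends to become Pareto optimal as the number $r$ of objectives grows. It also tends to become a Karush–Kuhn–Tucker (KKT) point, but this may happen later.

For $r=1$, Guignard's constraint qualification (CQ) is exactly what makes the KKT conditions necessary [1]. For $r\ge2$ it is not enough, a fact known as the gap between scalar and multiobjective optimization [2,3]. Haeser and Ramos [4] introduced the multiobjective normal cone and used it to find the weakest CQ for each $r$; see also [5]. These results decide whether some choice of objectives exhibits the gap. They do not say how many choices do, or for which $r$ the gap is typical.

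To answer these questions one must know the size of the multiobjective normal cone. Its Gaussian measure is the probability that $r$ random half-spaces cover the tangent cone. For subspaces this is classical [6,7]. For convex cones, conic integral geometry gives a sharp transition governed by the statistical dimension [8]. However, a gap under Guignard's CQ requires a nonconvex tangent cone. For such cones, Gordon's inequality [9] gives a one-sided bound, and Altschuler [10] proves concentration of the feasibility margin for a fixed number of constraints. As far as we know, neither a sharp transition in $r$ nor a matching lower bound was known for general cones.

Some particular nonconvex cases have been studied. Thresholds in the number of criteria for samples of independent points appear in [11]. The cone over $\{-1,1\}^n$ gives the Ising perceptron. Its threshold has order $n$ [12,13], it is sharp with a window of length $o(n)$ [14,15], and its value is identified in [16,17] subject to numerical conditions.

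This paper treats all closed cones. Let $\tau$ be the number of independent Gaussian half-spaces needed to cover a nonzero closed cone, let $\kappa=\mathbb E\tau$, and let $w$ be the Gaussian width of the cone. Our two main results are
$$\operatorname{Var}\tau\le58\,\kappa,\qquad \Big(\frac1{2\ln2}-\varepsilon\Big)w^2-C_\varepsilon\le\kappa\le2(w+3)^2,$$
where $\varepsilon>0$ is arbitrary and $C_\varepsilon$ depends only on $\varepsilon$.

The variance bound has the optimal order and comes with exponential tails (Theorem 3.1). For the Ising perceptron with Gaussian patterns, it gives a window of length $O(\sqrt n)$. In the second result (Theorem 3.2), the upper bound follows from Gordon's inequality. The new part is the lower bound, which shows that Gordon's bound is tight up to a universal factor for every cone.

Theorem 3.1 uses only one property of Pareto optimality: a weak Pareto point for some weighted sums of the objectives is a weak Pareto point for the objectives themselves. The weighted sums of $m$ Gaussian vectors are likely to meet any given set of measure $e^{-cm}$, so no rare objective can be worth many typical ones. We combine this observation with the martingale of the expected remaining time, used by Aldous [18,19] for covering problems, and with an inequality of Neeman [20]. Theorem 3.2 uses an interpolation of Slepian type and Talagrand's positivity principle from spin glass theory [21].

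Section 2 fixes the model and collects these tools. The two main theorems are proved in Sect. 3 and applied to CQs in Sect. 4. Section 5 lists some remaining questions.

## 2 Preliminaries and Basic Assumptions

We write $\|\cdot\|$ for the Euclidean norm, $a^+:=\max\{a,0\}$ (componentwise for vectors), and $\Phi$ for the standard normal distribution function. The letters $c,C$ denote positive absolute constants. Throughout, $v_1,v_2,\dots$ are independent standard Gaussian vectors in $\mathbb R^n$, and $V_r:=(v_\ell)_{\ell=1}^r\in\mathbb R^{n\times r}$.

Consider the problem
$$\text{minimize } (f_1(x),\dots,f_r(x))\quad\text{subject to } x\in\Omega:=\{x: h(x)=0,\ g(x)\le0\}, \tag{1}$$
with $C^1$ data and finitely many constraints, and fix $\bar x\in\Omega$. Let $T$ be the Bouligand tangent cone to $\Omega$ at $\bar x$. It is contained in the linearized cone
$$L:=\{d:\nabla h(\bar x)d=0,\ \langle\nabla g_j(\bar x),d\rangle\le0\text{ whenever }g_j(\bar x)=0\}.$$

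The point $\bar x$ is a *local weak Pareto point* if no nearby feasible point is strictly better in every objective. It is a *local Pareto point* if no nearby feasible point is at least as good in every objective and strictly better in one. It is a *weak KKT point* if $-\sum_\ell\theta_\ell\nabla f_\ell(\bar x)$ lies in the polar cone $L^\circ$ for some nonzero $\theta\ge0$. It is a *strong KKT point* if all $\theta_\ell$ can be taken positive.

**Basic assumption.** The objectives are random, with $-\nabla f_\ell(\bar x)=v_\ell$ for every $\ell$.

Nothing is assumed about their higher-order terms. Only the directions of the $v_\ell$ matter, so other rotation-invariant laws without an atom at $0$ give the same results.

**Definition 2.1** For a closed cone $K\subset\mathbb R^n$, not necessarily convex, let
$$K^{\circ r}:=\{(a_\ell)_{\ell=1}^r\in\mathbb R^{n\times r}:\min_\ell\langle a_\ell,d\rangle\le0\ \text{ for all }d\in K\},$$
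$$\tau(K):=\min\{r\ge1:V_r\in K^{\circ r}\},\qquad \kappa(K):=\mathbb E\,\tau(K).$$
If $K\ne\{0\}$, its *Gaussian width* is $w(K):=\mathbb E\max\{\langle v_1,d\rangle:d\in K,\ \|d\|=1\}$.

By [4, Theorem 3.1], $T^{\circ r}$ is the regular multiobjective normal cone $\widehat N(\bar x,\Omega;r)$, and it contains $V_r$ whenever $\bar x$ is a local weak Pareto point. Its Gaussian measure is $\mathbb P(\tau(T)\le r)$.

**Lemma 2.1** *Almost surely, the following statements hold.*

*(a) $\bar x$ is a local weak Pareto point iff it is a local Pareto point, iff $\tau(T)\le r$.*

*(b) $\bar x$ is a weak KKT point iff it is a strong KKT point, iff $\tau(L)\le r$.*

*Proof* For a closed cone $K$, let $Z_K$ be the closed set of those $W\in K^{\circ r}$ with $W^Td\ge0$ for some unit vector $d\in K$. For such $W$ and $d$, the translated open cone $W+\{W':W'^Td>0\}$ misses $Z_K$. So $Z_K$ has no Lebesgue density point, and is a null set.

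Suppose that $V_r\in T^{\circ r}\setminus Z_T$. Feasible points $x^k\to\bar x$ with $x^k\ne\bar x$ and $f(x^k)\le f(\bar x)$ would give a unit vector $d\in T$ with $V_r^Td\ge0$. Hence $\bar x$ is a local Pareto point, which proves (a).

By Motzkin's theorem of the alternative, $\bar x$ is a weak KKT point iff $V_r\in L^{\circ r}$. If also $V_r\notin Z_L$, no nonzero $d\in L$ satisfies $V_r^Td\ge0$, and Tucker's theorem gives positive weights. Both theorems can be found in [22]. □

The next lemma is a case of Neeman's theorem [20]. For completeness, we give his argument in martingale form.

**Lemma 2.2** *Let $A\subset\mathbb R^n$ be a Borel set with $\mathbb P(v_1\in A)=\Phi(b)$, $b\in\mathbb R$. Let $\theta_1,\dots,\theta_k\in\mathbb R^m_+$ be unit vectors, and let $\xi$ be standard Gaussian in $\mathbb R^m$. Then*
$$\mathbb P(V_m\theta_i\in A\text{ for all }i)\le\mathbb P(\langle\xi,\theta_i\rangle\le b\text{ for all }i).$$

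*Proof* We may assume that the matrix $R_{ij}:=\langle\theta_i,\theta_j\rangle\ge0$ is positive definite. Otherwise, replace $\theta_i$ by $(\sqrt{1-\varepsilon}\,\theta_i,\sqrt\varepsilon\,e_i)\in\mathbb R^{m+k}$ and let $\varepsilon\to0$; the indicators involved converge in probability.

For $p\in[0,1]^k$, put $z_i:=\Phi^{-1}(p_i)$ and $J(p):=\mathbb P(\langle\xi,\theta_i\rangle\le z_i\text{ for all }i)$. The function $J$ is continuous, and is smooth in the open cube, where
$$\partial_iJ=\mathbb P\big(\langle\xi,\theta_j-R_{ij}\theta_i\rangle\le z_j-R_{ij}z_i\text{ for all }j\ne i\big).$$
This expression increases with $z_j$ for $j\neq i$, and is unchanged when $z$ moves in the direction $(R_{ij})_j$. Hence the symmetric matrix $S_{ij}:=R_{ij}\Phi'(z_i)\Phi'(z_j)\partial_{ij}J$ has nonnegative off-diagonal entries and zero row sums.

Let $W_t$ be a Brownian motion in $\mathbb R^{n\times m}$, and let $p_i(t):=\mathbb P(W_1\theta_i\in A\mid W_t)$. For $t<1$ we can write $dp_i=\Phi'(z_i)\langle u_i,dW_t\,\theta_i\rangle$ with adapted vectors $u_i$. By Itô's formula, the drift of $J(p(t))$ is
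$$\tfrac12\sum_{i,j}S_{ij}\langle u_i,u_j\rangle=-\tfrac12\sum_{i<j}S_{ij}\|u_i-u_j\|^2\le0.$$
Since $J$ is bounded, $\mathbb EJ(p(1))\le J(p(0))$. This is the assertion. □

We also need Talagrand's positivity principle, in the dimension-free form proved by Panchenko [21].

**Lemma 2.3** *For each $\delta>0$ there is $\sigma=\sigma(\delta)$ with the following property. Given unit vectors $o_1,\dots,o_N$ in any Euclidean space, there is a random vector $U\in\mathbb R^N$, a mixture of centered Gaussian vectors whose coordinates have variance at most $\sigma^2$, such that every probability vector $\nu$ satisfies*
$$\mathbb E\sum_{\langle o_i,o_{i'}\rangle\le-\delta}\nu^U_i\nu^U_{i'}\le\delta,\qquad\text{where }\nu_i^U:=\frac{\nu_ie^{U_i}}{\sum_{i'}\nu_{i'}e^{U_{i'}}}.$$

Finally, we use three standard facts; see [9,23]. Here the width of a compact set of unit vectors is that of the union of the rays through them.

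- A 1-Lipschitz function $F$ of a standard Gaussian vector satisfies $\operatorname{Var}F\le1$ and $\mathbb P(F\le\mathbb EF-t)\le e^{-t^2/2}$ for $t\ge 0$.
- (Sudakov) If $B$ contains $N$ points at mutual distance at least $\eta$, then $\eta^2\ln N\le Cw(B)^2$.
- (Gordon) For compact sets of unit vectors $B\subset\mathbb R^n$ and $B'\subset\mathbb R^r$, we have $\mathbb E\min_{d\in B}\max_{\theta\in B'}\langle V_r\theta,d\rangle\ge w(B')-w(B)$.

## 3 The Gaussian Measure of the Multiobjective Normal Cone

### 3.1 Sharpness of the Transition

We first isolate the weighted sum property.

**Definition 3.1** A Borel set $\mathcal A\subset\bigcup_{r\ge1}\mathbb R^{n\times r}$ is *monotone* if $W\Theta\in\mathcal A$ implies $W\in\mathcal A$, for every entrywise nonnegative matrix $\Theta$ without zero columns.

In particular, a matrix in $\mathcal A$ stays in $\mathcal A$ when columns are added.

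**Theorem 3.1** *Let $\mathcal A$ be monotone, let $\tau:=\min\{r\ge1:V_r\in\mathcal A\}$, and suppose that $\mathbb P(\tau<\infty)>0$. Then $\kappa:=\mathbb E\tau$ is finite, and for all $s\ge0$,*
$$\operatorname{Var}\tau\le58\,\kappa,\qquad \mathbb P(|\tau-\kappa|\ge s)\le2\exp\Big(-\frac{c\,s^2}{\kappa+s}\Big). \tag{2}$$

*Proof* Disjoint blocks of columns are independent trials, so $\tau$ has geometric tails. For a fixed matrix $W$, define
$$H(W):=\mathbb E\min\{j\ge0:(W,V_j)\in\mathcal A\}.$$
We allow the empty matrix $V_0$, which is not in $\mathcal A$ and has $H(V_0)=\kappa$. Monotonicity gives $H(W)\le H(W\Theta)$, and adding columns does not increase $H$. Conditioning on the first $m$ new columns gives
$$H(W)-\mathbb EH(W,V_m)\le m, \tag{3}$$
with equality when $m=1$ and $W\notin\mathcal A$.

*Step 1: The effect of one column.* Fix $W\notin\mathcal A$ and put $D(y):=H(W)-H(W,y)\ge0$, so that $\mathbb ED(v_1)=1$. We claim that
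$$\mathbb P\big(D(v_1)>21+4a^2\big)\le1-\Phi(a)\quad\text{for all }a\ge0. \tag{4}$$

Let $t:=21+4a^2$ and write $\mathbb P(D(v_1)\le t)=\Phi(b)$. Markov's inequality gives $b>0$. We must show that $b\ge a$, so we may assume $b<\infty$. Set $m:=\lceil4b^2\rceil$. For every unit vector $\theta\in\mathbb R^m_+$, monotonicity gives
$$D(V_m\theta)\le H(W)-H(W,V_m).$$
Apply Lemma 2.2 to $A=\{D\le t\}$ and to the initial segments of a dense sequence of such $\theta$. We obtain
$$\mathbb P\big(H(W)-H(W,V_m)>t\big)\ge\mathbb P(\|\xi^+\|>b).$$

The variable $\|\xi^+\|^2$ has mean $m/2$ and variance $5m/4$, and $b^2\le m/4$. By Cantelli's inequality, the last probability is at least $m/(m+20)$. Now (3) gives $t\le m+20\le4b^2+21$. Thus $b\ge a$, which proves (4).

By (4), $D:=D(v_1)$ can be coupled with a standard normal variable $\xi_1$ so that $D\le21+4(\xi_1^+)^2$. Multiplying by $D$ and using the Cauchy–Schwarz inequality, we get
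$$\mathbb ED^2\le21+2\sqrt6\,(\mathbb ED^2)^{1/2}.$$
Hence $\mathbb ED^2\le(\sqrt6+\sqrt{27})^2<59$. The coupling also bounds $\mathbb E[(1-D)^2e^{|1-D|/32}]$ by an absolute constant $C\ge16$. Since $e^x\le1+x+x^2e^{|x|}$, we conclude that
$$\operatorname{Var}D\le58,\qquad\mathbb Ee^{\lambda(1-D)}\le e^{C\lambda^2}\quad\text{for }|\lambda|\le1/32. \tag{5}$$

*Step 2: The martingale.* Let $Z_j:=\min\{j,\tau\}+H(V_j)=\mathbb E[\tau\mid V_j]$. Its increment $Z_{j+1}-Z_j$ vanishes on $\{\tau\le j\}$. On $\{\tau>j\}$ it equals $1-D(v_{j+1})$, with $W=V_j$. By (5),
$$\operatorname{Var}Z_j\le58\,\mathbb E\min\{j,\tau\}. \tag{6}$$
Letting $j\to\infty$ proves the variance bound.

By (5) again, $\exp(\lambda(Z_j-\kappa)-C\lambda^2\min\{j,\tau\})$ is a supermartingale. Fatou's lemma gives
$$\mathbb E\exp\big(\lambda(\tau-\kappa)-C\lambda^2\tau\big)\le1\quad\text{for }|\lambda|\le1/32.$$
Take $\lambda=\pm s/(2C(\kappa+s))$. On the event $\pm(\tau-\kappa)\ge s$, the exponent is at least $s^2/(4C(\kappa+s))$. This proves (2). □

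**Corollary 3.1** *The bounds (2) hold in the following cases:*

*(a) $\tau=\tau(K)$, for any closed cone $K\subset\mathbb R^n$;*

*(b) $\tau$ is the first $r\ge1$ with $S\cap\ker V_r^T=\emptyset$, for any countable union $S$ of compact subsets of $\mathbb R^n\setminus\{0\}$.*

*Proof* If $W^Td>0$ then $(W\Theta)^Td>0$, and if $W^Td=0$ then $(W\Theta)^Td=0$. So both families of matrices are monotone. The first is closed, and contains every matrix whose columns have $0$ in their convex hull. The second is a $G_\delta$ set, and contains every matrix of rank $n$. □

**Remark 3.1** The order of the variance bound is optimal: a subspace of dimension $k$ has $\kappa=2k+1$ and $\operatorname{Var}\tau=2k$ (see the proof of Proposition 4.1). For the Ising perceptron, $\mathbb P(\tau>r)\le2^{n-r}$ gives $\kappa\le n+2$, so $\operatorname{Var}\tau\le58(n+2)$.

**Remark 3.2** Let $\psi$ be any lower semicontinuous function that is finite at $x_0$, and take $S=\{d\ne0:\psi(x_0+d)\le\psi(x_0)\}$ in (b). Then $\tau$ is the number of Gaussian measurements needed to recover $x_0$ as the unique minimizer of $\psi$ consistent with them. Thus the transition proved in [8] for convex $\psi$ exists without convexity. We make no claim about its location in this case.

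### 3.2 Location of the Transition

**Theorem 3.2** *For every $\varepsilon>0$ there is $C_\varepsilon$ such that every nonzero closed cone $K$, in every dimension, satisfies*
$$\Big(\frac1{2\ln2}-\varepsilon\Big)w(K)^2-C_\varepsilon\le\kappa(K)\le2\,(w(K)+3)^2. \tag{7}$$
*In particular, $\kappa(K)$ and $1+w(K)^2$ agree up to absolute constant factors.*

The lower bound rests on the next lemma. Roughly, it says that one random half-space lowers the width $w$ by at most $(\ln2)/w$. For a finite set $B$ of unit vectors, put
$$B_j:=\{x\in B:\langle v_\ell,x\rangle>0\text{ for all }\ell\le j\},\qquad w(\emptyset):=-\infty.$$

**Lemma 3.1** *Let $0<a<1$ and $0<\alpha<a(1-a)/\ln2$. There are $\varepsilon>0$ and $w_0$, depending only on $a$ and $\alpha$, such that every finite set $B$ of unit vectors with $w:=w(B)\ge w_0$ satisfies*
$$\mathbb P\big(w(B_j)\ge aw\big)\ge\varepsilon\quad\text{for }j=\lfloor\alpha w^2\rfloor.$$

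*Proof* We replace each half-space by a penalty and follow its effect on a smoothed width. Below, "$w$ large" means large in terms of $a$ and $\alpha$ only.

*Step 1: The penalty.* For $0<\varepsilon<1/4$, choose a smooth function $\mu$ on $[0,1]$ with $\mu(0)=0$ and $1/2\le\mu'\le1-\varepsilon$, such that $\mu'=1/2$ on $[0,\varepsilon]$ and $\mu'=1-\varepsilon$ on $[2\varepsilon,1]$. Put $\chi(t):=-\int_t^1ds/\mu(s)$. On $(0,1]$ we have
$$\chi(t)\le\ln t,\qquad0<\chi'(t)\le2/t,\qquad\chi''=-\mu'\,(\chi')^2. \tag{8}$$
Since $|\mu(t)-t|\le2\varepsilon$, the number $\Lambda:=\varepsilon-\chi(1/2-\varepsilon)$ tends to $\ln2$ as $\varepsilon\to0$. Fix $\varepsilon$ so small that
$$\alpha\Lambda/a\le1-a-4\varepsilon. \tag{9}$$

Set $\lambda:=aw$ and $z:=\lambda+\varepsilon w$. Choose a smooth function $\varphi$ with $0\le\varphi'\le1/\varepsilon$ that equals $e^{-w^2}$ on $(-\infty,0]$ and $1$ on $[2\varepsilon,\infty)$. Its mean under the standard normal law is at least $1/2-\varepsilon$.

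*Step 2: The smoothed width.* Take a maximal $\varepsilon/3$-separated subset $o_1,\dots,o_N$ of $B$. Partition $B$ into cells $\mathcal C_i\ni o_i$ whose points lie within $\varepsilon/3$ of $o_i$. By Sudakov's inequality, $\ln N\le C_1w^2$ with $C_1=C_1(\varepsilon)$. Set
$$\beta:=\frac{(C_1+3)w}\varepsilon,\qquad\delta:=\frac{a\varepsilon^6}{4(C_1+3)}.$$
Let $U$ be given by Lemma 2.3, and let $S:=\sum_ie^{U_i}$. We have $\mathbb ES\le Ne^{\sigma^2/2}$, and $\sigma$ does not depend on $w$. So for $w$ large,
$$1+2\,\mathbb ES\le e^{\beta\varepsilon w-2w^2}. \tag{10}$$

Choose $\beta'>\beta$ with $|B|^{\beta/\beta'}\le2$. For $\zeta\in\mathbb R^B$, define
$$F_i(\zeta):=\frac1{\beta'}\ln\sum_{x\in\mathcal C_i}e^{\beta'\zeta_x},\qquad F(\zeta):=\frac1\beta\ln\Big(e^{\beta z}+\sum_ie^{U_i+\beta F_i(\zeta)}\Big).$$
For $x\in\mathcal C_i$, put $q_i:=e^{U_i+\beta(F_i-F)}$ and $\pi_x:=e^{\beta'(\zeta_x-F_i)}$. Then $p_x:=\partial_xF=q_i\pi_x\ge0$ and $\sum_xp_x\le1$. For $y\ne x$,
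$$\partial_{xy}F=\begin{cases}-\beta p_xp_y,&y\notin\mathcal C_i,\\-p_x\pi_y(\beta'-\beta+\beta q_i),&y\in\mathcal C_i.\end{cases}$$
These entries are nonpositive, and the row sums are $\sum_y\partial_{xy}F=\beta p_x(1-\sum_yp_y)\ge0$.

Let $\xi=(\xi_x)_{x\in B}$ be centered Gaussian with covariance $R_{xy}:=\langle x,y\rangle$, independent of $U$. Define the deterministic function
$$\Psi(X):=\mathbb EF(X+\xi),\qquad X\in\mathbb R^B.$$
It is smooth, with bounded first and second derivatives.

*Step 3: Estimates for the Hessian.* Fix $X\le0$. Put $b_{xy}:=-\partial_{xy}\Psi\ge0$ for $y\ne x$, and $b_x:=\sum_y\partial_{xy}\Psi\ge0$. For $u\in\mathbb R^B_+$ we have $R_{xy}u_xu_y\le R_{xy}^+(u_x^2+u_y^2)/2$. Hence
$$\sum_{x,y}R_{xy}u_xu_y\,\partial_{xy}\Psi\ge\sum_xu_x^2Q_x,\qquad Q_x:=b_x+\sum_{y\ne x}b_{xy}(1-R_{xy}^+). \tag{11}$$
Gaussian integration by parts gives
$$I_x:=\mathbb E[\xi_xp_x]=b_x+\sum_{y\ne x}b_{xy}(1-R_{xy})\ge0.$$
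Introduce the error terms
$$k_x:=\sum_{y:\,R_{xy}<-\varepsilon}b_{xy},\qquad s_x:=\mathbb E[p_x(\lambda-\xi_x)^+].$$
Comparing term by term, we find
$$Q_x\ge\tfrac12I_x,\qquad Q_x\ge(1-\varepsilon)I_x-k_x,\qquad I_x\ge\lambda\,\partial_x\Psi-s_x. \tag{12}$$

If $R_{xy}<-\varepsilon$, the centers of the cells of $x$ and $y$ have inner product below $-\varepsilon/3\le-\delta$. In particular, these cells are different. Moreover, $q_i\le\nu_i^U$, where $\nu_i$ is proportional to $e^{\beta F_i(X+\xi)}$ and is independent of $U$. Lemma 2.3 gives
$$\sum_xk_x\le\beta\delta=\varepsilon^5\lambda/4. \tag{13}$$

Since $X\le0$ and $F\ge z$, we have $p_x\le e^{U_i+\beta(\xi_x-z)}\pi_x^{1-\beta/\beta'}$ for $x\in\mathcal C_i$. By concavity, $\sum_{x\in\mathcal C_i}\pi_x^{1-\beta/\beta'}\le2$. Using $te^{-\beta t}\le1/\beta$ and (10), we get
$$\sum_xs_x\le2\,\mathbb ES\,e^{-\beta\varepsilon w}/\beta\le e^{-2w^2}/\beta. \tag{14}$$

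*Step 4: Adding one penalty.* Fix $X^0\le0$, and let $W_t$ be a Brownian motion in $\mathbb R^n$. For $0\le t\le1$, put
$$M_x(t):=\mathbb E[\varphi(\langle W_1,x\rangle)\mid W_t],\qquad X_x(t):=X^0_x+\chi(M_x(t))/\lambda\le0.$$
Then $dM_x=m_x\langle dW_t,x\rangle$ with $0\le m_x\le1/\varepsilon$. Let $u_x:=\chi'(M_x)m_x\ge0$. By (8), $u_x\le2e^{w^2}/\varepsilon$ always, and $u_x\le2/\varepsilon^2$ when $M_x>\varepsilon$.

Use the first inequality of (12) when $M_x\le\varepsilon$, and the second otherwise. Together with the third, they give
$$Q_x\ge\lambda\mu'(M_x)\,\partial_x\Psi-s_x-k_x\mathbf 1_{\{M_x>\varepsilon\}}.$$
By Itô's formula, (8), (11), (13) and (14), the drift of $\Psi(X(t))$ is
$$\frac1{2\lambda^2}\Big(\sum_{x,y}R_{xy}u_xu_y\,\partial_{xy}\Psi-\lambda\sum_x\mu'(M_x)u_x^2\,\partial_x\Psi\Big)\ge-\frac1{2\lambda^2}\Big(\frac4{\varepsilon^2\beta}+\varepsilon\lambda\Big).$$
For $w$ large, this is at least $-\varepsilon/\lambda$.

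Also, $M_x(0)\ge1/2-\varepsilon$, and $\Psi$ is 1-Lipschitz for the maximum norm. Therefore
$$\mathbb E\Psi(X(1))\ge\Psi(X^0)-\Lambda/\lambda. \tag{15}$$

*Step 5: Adding $j$ penalties.* Let $X^j_x:=\lambda^{-1}\sum_{\ell\le j}\chi(\varphi(\langle v_\ell,x\rangle))$. We have $\Psi(0)\ge w$, because $F(\xi)\ge\xi_x+U_i/\beta$ for $x\in\mathcal C_i$, and $U$ is centered and independent of $\xi$. Applying (15) $j$ times and using (9), we obtain
$$\mathbb E\Psi(X^j)\ge w-j\Lambda/\lambda\ge z+3\varepsilon w.$$

In the other direction,
$$F(\zeta)\le\max\{z,\max_x\zeta_x\}+\beta^{-1}\ln(1+2S),$$
and the last term has mean at most $\varepsilon w$ by (10). We have $X^j\le0$, and (8) gives $X_x^j\le-w^2/\lambda\le-w$ for $x\notin B_j$. The maxima of $\xi$ over $B_j$ and over $B$ have variance at most $1$. So for $w$ large,
$$\Psi(X^j)\le\max\{z,w(B_j)\}+2+\varepsilon w\le\max\{z,w(B_j)\}+2\varepsilon w.$$
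Hence $\mathbb E(w(B_j)-z)^+\ge\varepsilon w$. Since $w(B_j)\le w$ and $z\ge aw$, the lemma follows. □

*Proof of Theorem 3.2* We start with the upper bound. Write $w=w(K)$, and let
$$Y:=\min_{d\in K,\ \|d\|=1}\ \max_{\theta\in\mathbb R^r_+,\ \|\theta\|=1}\langle-V_r\theta,d\rangle.$$
This is a 1-Lipschitz function of $V_r$, and it is negative when $\tau(K)>r$. The maximum that defines $w(\mathbb R_+^r)$ has nonnegative mean, variance at most $1$ and second moment at least $r/2$. Thus Gordon's inequality gives $\mathbb EY\ge\sqrt{r/2}-1-w$, and
$$\mathbb P(\tau(K)>r)\le\exp\Big(-\tfrac12\big((\sqrt{r/2}-1-w)^+\big)^2\Big).$$
Summing over $r\ge0$, we get
$$\kappa(K)\le1+2(w+1)^2+\int_0^\infty4(w+1+t)e^{-t^2/2}\,dt\le2(w+3)^2.$$

For the lower bound, write $\kappa(B)$ for the value of $\kappa$ on the union of the rays through $B$. Let $\omega$ be the lower limit of $\kappa(B)/w(B)^2$ as $w(B)\to\infty$, over finite sets $B$ of unit vectors in all dimensions. The upper bound gives $0\le\omega\le2$.

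Take $a,\alpha,\varepsilon,j$ as in Lemma 3.1, and let $Z_j$ be the martingale from the proof of Theorem 3.1. On the event $w(B_j)\ge aw(B)$, we have $\tau>j$ and
$$Z_j=j+\kappa(B_j)\ge(\alpha+\omega a^2-o(1))\,w(B)^2.$$
This event has probability at least $\varepsilon$. Moreover, $\mathbb EZ_j=\kappa(B)$, and $\operatorname{Var}Z_j\le58j$ by (6). Chebyshev's inequality gives
$$\kappa(B)\ge(\alpha+\omega a^2-o(1))\,w(B)^2-\sqrt{58j/\varepsilon}.$$
Thus $\omega\ge\alpha+\omega a^2$. Letting $\alpha\uparrow a(1-a)/\ln2$ gives $\omega\ge a/((1+a)\ln2)$, and letting $a\uparrow1$ gives $\omega\ge1/(2\ln2)$.

This proves (7) for finite unions of rays. A general $K$ contains such unions with width arbitrarily close to $w(K)$, and $\kappa$ increases with the cone. The last assertion of the theorem follows because $\kappa\ge1$. □

**Example 3.1** (*Both constants in (7) are optimal*) For $K=\mathbb R^n$, we have $\kappa=2n+1$ and $w^2\sim n$. If $K$ is the union of the $n$ nonnegative coordinate half-axes, then $\tau(K)$ is the maximum of $n$ independent geometric variables with parameter $1/2$. So $\kappa=\log_2n+O(1)$, while $w^2\sim2\ln n$.

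## 4 On Constraint Qualifications for Random Objectives

We return to problem (1), and write $\kappa_T:=\kappa(T)$ and $\kappa_L:=\kappa(L)$. Since $T\subset L$, we have $\tau(T)\le\tau(L)$.

### 4.1 The Threshold for KKT Points

The cone $L$ is polyhedral, so its threshold follows from classical integral geometry. Let $\operatorname{sdim}L$ be its statistical dimension [8], that is, the mean squared norm of the projection of $v_1$ onto $L$.

**Proposition 4.1** *We have $\kappa_L=2\operatorname{sdim}L+1$, and $\mathbb P(\tau(L)=r)\le C/\sqrt{\kappa_L}$ for every $r$.*

*Proof* If $L$ is a subspace of dimension $k$, Wendel's formula [6] says that $\tau(L)-1$ is distributed as the waiting time for $k$ heads of a fair coin. Hence $\kappa_L=2k+1$.

Otherwise, $0$ is not in the relative interior $\operatorname{ri}L$. Let $J$ be the first $j$ such that $\ker V_j^T$ misses $\operatorname{ri}L$. By sign symmetry, $2^r\,\mathbb P(\tau(L)>r)$ is the expected number of regions into which $v_1^\perp,\dots,v_r^\perp$ cut $\operatorname{ri}L$.

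Almost surely these hyperplanes are in general position, and each new one adds as many regions as the earlier ones cut on it. By induction, the number of regions equals the number of subfamilies, including the empty one, whose intersection meets $\operatorname{ri}L$. Therefore
$$\mathbb P(\tau(L)>r)=2^{-r}\sum_j\binom rj\mathbb P(J>j).$$
So $\tau(L)$ is distributed as the waiting time for $J$ heads of an independent fair coin.

Let $\nu_k$ be the conic intrinsic volumes of $L$, so that $\operatorname{sdim}L=\sum_kk\nu_k$. The conic Crofton formula [8,24] reads $\mathbb P(J>j)=2(\nu_{j+1}+\nu_{j+3}+\cdots)$ for $j\ge0$. Summing over $j$ gives $\mathbb EJ=\operatorname{sdim}L+1/2$, and hence the formula for $\kappa_L$.

In both cases, the bound on the largest binomial coefficient gives $\mathbb P(\tau(L)=r)\le C/\sqrt r$. This suffices for $r\ge\kappa_L/2$. For smaller $r$, use (2) and Chebyshev's inequality. □

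### 4.2 The Size of the Gap

**Theorem 4.1** *Under the basic assumption, let $s\ge0$. With probability at least $1-4\exp(-cs^2/(\kappa_L+s))$, the following statements hold for all $r\ge1$.*

*(a) If $r\le\kappa_T-s$, then $\bar x$ is not a local weak Pareto point.*

*(b) If $\kappa_T+s\le r\le\kappa_L-s$, then $\bar x$ is a local Pareto point but not a weak KKT point.*

*(c) If $r\ge\kappa_L+s$, then $\bar x$ is a local Pareto point and a strong KKT point.*

*Proof* Apply Corollary 3.1 to $T$ and to $L$, and use Lemma 2.1. □

Let $\gamma_r$ be the probability that, with $r$ objectives, $\bar x$ is a local Pareto point but not a weak KKT point. Put
$$\Gamma:=\sup_r\gamma_r,\qquad\rho:=\frac{\kappa_L-\kappa_T}{\sqrt{\kappa_L}}.$$
The number $\rho$ depends only on the constraints. The next theorem shows that $\rho\to0$ is the weakest CQ under which the gap has vanishing probability, uniformly in $r$.

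**Theorem 4.2** *Under the basic assumption, $\sum_r\gamma_r=\kappa_L-\kappa_T$. This number is zero iff Abadie's CQ, $T=L$, holds. Moreover,*
$$\Gamma^2\le C\rho,\qquad(1-\Gamma)\rho\le C\sqrt\Gamma. \tag{16}$$
*Consequently, along any sequence of constraint systems and feasible points, $\Gamma\to0$ iff $\rho\to0$, and $\Gamma\to1$ if $\rho\to\infty$.*

*Proof* By Lemma 2.1, $\gamma_r=\mathbb P(\tau(T)\le r<\tau(L))$, which gives the sum. It vanishes if $T=L$. If $d\in L\setminus T$, some closed simplicial cone contains $d$ in its interior and meets $T$ only at $0$. The matrix of its inner normals, and every nearby matrix, lies in $T^{\circ n}\setminus L^{\circ n}$. So $\gamma_n>0$.

Put $b:=C/\sqrt{\kappa_L}$. Proposition 4.1 gives $\gamma_{r+j}\ge\gamma_r-jb$ for $j\ge0$. Summing the positive parts, we get $\kappa_L-\kappa_T\ge\Gamma^2/(2b)$. This is the first inequality in (16).

For the second, we may assume $\Gamma>0$. Let $s\ge1$. By (2) and Chebyshev's inequality,
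$$\gamma_r\le\frac{58\kappa_L}{(\kappa_T-r)^2}\quad\text{if }r<\kappa_T-s,\qquad\gamma_r\le\frac{58\kappa_L}{(r-\kappa_L)^2}\quad\text{if }r>\kappa_L+s.$$
Bounding the remaining terms by $\Gamma$, we obtain
$$\kappa_L-\kappa_T\le\Gamma(\kappa_L-\kappa_T+3s)+232\,\kappa_L/s.$$
Now take $s=\sqrt{\kappa_L/\Gamma}$. □

The following examples, all at $\bar x=0$, show that the condition $\rho\to0$ is independent of Guignard's CQ, $T^\circ=L^\circ$.

**Example 4.1** (*Guignard's CQ allows a very wide gap*) In $\mathbb R^n$, take the constraints $x\ge0$ and $\sum_{i<j}x_ix_j=0$. Then $T$ is the union of the coordinate half-axes and $L=\mathbb R^n_+$, so Guignard's CQ holds. Here $\kappa_T=\log_2n+O(1)$ and $\kappa_L=n+1$.

**Example 4.2** (*Complementarity constraints have a gap of linear length*) In $\mathbb R^k\times\mathbb R^k$, take $x\ge0$, $y\ge0$ and $x_iy_i=0$ for all $i$. Guignard's CQ holds, $L=\mathbb R_+^{2k}$ and $\kappa_L=2k+1$. For independent standard normal variables $\xi_1,\xi_2$, integration in polar coordinates gives
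$$w(T)^2\le k\,\mathbb E\max\{\xi_1,\xi_2,0\}^2=\Big(\frac34+\frac1{2\pi}\Big)k.$$
By (7), $\kappa_T\le(3/2+1/\pi)k+O(\sqrt k)$. So for $1.82k\le r\le1.99k$, the origin is a local Pareto point without KKT multipliers, with probability $1-O(e^{-ck})$.

**Example 4.3** (*The condition $\rho\to0$ does not imply Guignard's CQ*) In $\mathbb R^n$, take the constraint $x_1^2=0$. Then $T$ is a hyperplane and $L=\mathbb R^n$, so Guignard's CQ fails. Nevertheless, $\rho=2/\sqrt{2n+1}\to0$.

## 5 Conclusions

For independent Gaussian objective gradients, the measure of the multiobjective normal cone has a transition in a window of length $O(\sqrt\kappa)$, for every tangent cone. The Gaussian width locates it, asymptotically within the optimal factor $4\ln2$. In this model, the gap between Pareto optimality and the KKT conditions is described by the two numbers $\kappa_T$ and $\kappa_L$.

Several questions remain. We have not tried to optimize the constant $58$, and our proof gives no explicit value for $C_\varepsilon$. We do not know the asymptotic value of $\kappa_T/k$ in Example 4.2. Finally, the proofs rely on rotation invariance, so gradients with general independent entries would need a replacement for Lemma 2.2.
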